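\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\exc}{exc}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\LE}{\Lambda_E}
\newcommand{\LL}{\Lambda_L}
\allowdisplaybreaks

\begin{document}

\title{A Randomized Strategyproof Mechanism for Building\\ Multiple Pathways in Any Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner may add up to $m$ two-way pathways to a metric space, such as an undirected road network. Traversing a pathway costs a fraction $k\in[0,1)$ of the original distance between its endpoints. Each of $n$ agents has a private origin and a private destination, and takes a cheapest route, which may chain several of the new pathways. We give a randomized mechanism without money that is strategyproof in expectation, never builds more than $m$ pathways, and approximates the optimal social cost within a factor $2^{O(m^2)}$. The factor is independent of $n$, of $k$, and of the space. Earlier mechanisms for this problem build one or two pathways on a line, for agents whose destinations are public. Chaining creates a manipulation with no counterpart in facility location: an agent can request a pathway that is useless to it alone but completes another agent's pathway. We handle this by treating trips as vectors over the two-element field and serving those that survive a monotone veto rule in a random order. The constants are large, and we do not claim polynomial running time.
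\end{abstract}

\section{Introduction}\label{sec:intro}

A region that invests in bridges, tunnels or express links usually builds several of them, and its residents travel between many different places. The new links work together. A traveler may ride one, continue on existing roads, and then ride another. To decide what to build, the planner needs to know where people start and where they go. This information is private, and people may distort it to obtain a network that suits them.

\paragraph*{Existing Efforts to Build Pathways Truthfully.}
Chan and Wang~\cite{CW23} considered one zero-cost pathway on a line, with all agents traveling to a known facility. Chan, Lin and Wang~\cite{CLW26} considered one pathway across an obstacle in a segment, with traversal cost a fraction $k$ of its length. They showed that the deterministic social-cost ratio is linear in $n$ at $k=0$, whereas randomization gives a ratio of at most $5$ for every $n$ and $k$. We ask whether a guarantee independent of $n$ and $k$ survives in a general network, with private destinations and a budget of many pathways.

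\subsection{Our Contributions}

We work in an arbitrary metric space $(M,d)$. Each agent reports an origin and a destination, and may misreport both. The planner builds at most $m$ pathways, and a pathway between $p$ and $q$ costs $k\,d(p,q)$ to traverse. Agents choose their routes freely.

\begin{itemize}
\item We give a randomized mechanism, \textsc{SpanVeto}, that is strategyproof in expectation and always respects the budget. Its expected social cost is at most $2^{O(m^2)}$ times that of the best $m$ pathways (Theorem~\ref{thm:main}). Building nothing already has ratio $1/k$, so the content of the theorem lies at $k=0$ and in the uniformity as $k\to0$. At $k=0$, we know of no earlier strategyproof mechanism with any finite ratio for private origins and destinations and $m\ge2$.

\item The case of a common destination and $k=0$ gives the same guarantee for $m$ pathways in the zero-cost models of \cite{CW23,CLW26}, and for locating $m$ facilities in any metric space (Section~\ref{sec:special}). Pathways never need to be chained in that case.
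\end{itemize}

The mechanism gives every agent a random arrival time. It builds an agent's trip as a pathway when that trip is far from everything that earlier trips can produce by chaining. The required distance grows with time, at a rate set by the competition for the budget. The incentive proof rests on three properties. First, an additional report can only remove other agents' pathways. Second, the rate jumps after every pathway that is built, which makes lying strictly costly. Third, the effect of a report on earlier agents is small enough, on average, to be paid for by that cost.

\subsection{Related Work}

Our setting belongs to approximate mechanism design without money~\cite{PT13}. For two facilities, the proportional mechanism of Lu et al.~\cite{LSWZ10} has ratio $4$ in every metric space, and Ma and Peng~\cite{MP26} obtain $11/3$ in Ptolemaic spaces. For three facilities on the line, Aziz, Mackenzie and Suzuki~\cite{AMS26} and Jia~\cite{Jia26} obtain ratios $8$ and $6$. Both show that their mechanisms become manipulable with four facilities. Fotakis and Tzamos~\cite{FT13} obtain ratio $4m$ for $m$ facilities when a selected agent can be forced to use the facility it requested. We impose nothing on the agents.

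\paragraph*{Algorithmic Perspectives.}
Meyerson and Tagiku~\cite{MT09} study adding a given number of shortcut edges to minimize average distances when demands are known. We borrow several tools from elsewhere. Our norm is the minimum cost of a $T$-join~\cite{EJ73}. Accepting distant requests in random order follows Meyerson's online facility location algorithm~\cite{Mey01}. Letting rejected requests also block later ones follows Mat\'ern's second hard-core process~\cite{Mat86}. Lemma~\ref{lem:influence} sums influences as in Russo's formula~\cite{Rus81}, and Theorem~\ref{thm:sc} uses the counting argument behind the ballot theorem~\cite{Tak67}.

\paragraph*{Mechanism Design Perspectives.}
The closest work is \cite{CLW26}. Other models with public destinations add a costly shortcut or two free shortcuts to a line~\cite{CFLW24}, reconnect a disrupted segment~\cite{CLQW25}, or add a facility beside an existing one~\cite{QFL26}. The proportional mechanisms of \cite{LSWZ10,CW23,CLW26} balance a higher probability of selection against a worse outcome when selected. Lemma~\ref{lem:pointwise} builds on that balance. For $k>0$, the obstacle model of \cite{CLW26} measures a pathway's length across the obstacle, whereas we use the original travel distance. Our theorem therefore extends that model only at $k=0$.

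\section{Preliminaries}\label{sec:model}

\paragraph{Models.}
Let $(M,d)$ be a metric space, let $m\ge1$, and let $0\le k<1$. Both \emph{trips} and \emph{pathways} are unordered pairs of points, and we write $|x|=d(p,q)$ for $x=\{p,q\}$. Agent $i\in\{1,\dots,n\}$ has a private trip $x_i$.

Given a finite set $F$ of pathways, a \emph{route} for $x$ is a sequence of steps joining the endpoints of $x$. A road step between any two points $p,q$ costs $d(p,q)$. A step along a pathway $v\in F$ costs $k|v|$. Let $\cost(F,x)$ be the cost of a cheapest route. Such a route can be chosen to use each pathway at most once. The social cost is $SC(F)=\sum_i\cost(F,x_i)$.

\paragraph{Randomized Strategyproof Mechanisms.}
A mechanism maps reported trips to a distribution over sets $F$ of at most $m$ pathways. It is \emph{strategyproof in expectation} if, whatever the others report, the true trip minimizes an agent's expected cost over all its possible reports. It is a $\gamma$-approximation if $\E[SC(F)]\le\gamma\,SC(O)$ for every truthful profile and every set $O$ of at most $m$ pathways.

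Every route for $x$ costs at least $k|x|$. For $k>\frac12$, building nothing is thus a $2$-approximation, and our analysis assumes $k\le\frac12$. We measure incentives by the \emph{excess}
\[
 \exc(F,x)=\frac{\cost(F,x)-k|x|}{1-k}\ge0,
\]
which vanishes when $x\in F$.

\paragraph{A Basic Lemma.}
The finite subsets of $M$ of even size form a vector space over $\mathbb F_2$ under symmetric difference. We regard trips and pathways as vectors; a trip with equal endpoints is $0$. Let $\|z\|$ be the minimum length of a perfect matching of $z$. The union of matchings of $z$ and $z'$ contains disjoint paths pairing up $z+z'$, so $\|z+z'\|\le\|z\|+\|z'\|$. For finite subspaces $V,W$, put
\[
 \dist(z,V)=\min_{v\in V}\|z+v\|,\qquad \gap(V,W)=\max_{v\in V}\dist(v,W).
\]

\begin{lemma}\label{lem:basic}
(a) If a cheapest route for $x$ uses the set $J\subseteq F$ of pathways, then $\|x+\sum_{v\in J}v\|\le\exc(F,x)$.

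(b) Both $\cost(F,x)$ and $\exc(F,x)$ are at most $\dist(x,\spn F)+2k\sum_{v\in F}|v|$.
\end{lemma}

\begin{proof}
(a) Let $e$ be the total length of the road steps. They sum to $x+\sum_Jv$, so this vector has norm at most $e$. Also $|x|\le e+\sum_J|v|$, so the route costs at least $k|x|+(1-k)e$.

(b) Choose $J\subseteq F$ with $\|x+\sum_Jv\|=\delta:=\dist(x,\spn F)$. A minimum matching of this vector, together with $J$, is a multigraph whose set of odd vertices is $x$. It contains a route for $x$, so $\cost(F,x)\le\delta+k\sum_F|v|$. The bound on the excess follows from $\delta\le|x|$ and $k\le\frac12$.
\end{proof}

\section{A Randomized Mechanism for Multiple Pathways}\label{sec:mech}

A natural candidate builds $m$ reported trips one at a time, sampling each in proportion to its current cost. Chaining makes this manipulable already on the line, with $m=2$ and $k=0$. Let one agent have trip $\{0,1\}$, two have trip $\{1,X\}$, and four have trip $\{-2,-1\}$, and let $X\to\infty$. When truthful, the first agent has cost $0$ with probability $\frac15$, and cost $1$ otherwise. If it reports $\{0,X\}$, it has cost $0$ whenever both $\{0,X\}$ and $\{1,X\}$ are built. This has probability $\frac13\cdot\frac13+\frac23\cdot\frac15=\frac{11}{45}>\frac15$.

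\subsection{The Veto Rule}

Fix the constants
\[
 \Lambda=2^{20},\qquad \LL=\Lambda^{3m},\qquad \LE=\LL^{2m},\qquad \varepsilon=\Lambda^m/\LL=2^{-40m}.
\]
A \emph{schedule} $P$ is a finite family of agents $j$ with trips $x_j$ and distinct \emph{arrival times} $t_j\in(0,1)$. Let $V_t$ be the span of the trips that arrive by time $t$.

A \emph{flag} of length $e$ is a sequence $(z_1,r_1),\dots,(z_e,r_e)$ with $0<r_1\le\dots\le r_e<1$ and $z_b\in V_{r_b}$. Its \emph{heights} are $h_b=\dist(z_b,\spn(z_1,\dots,z_{b-1}))$. Let $\sigma_e(s)$ be the maximum of $\min_b h_b/r_b$ over flags of length $e$ with $r_e\le s$. We set $\sigma_0(s)=\infty$, and $\sigma_e(0)=0$ for $e\ge1$. For $\lambda\ge0$, define
\[
 G_s(\lambda)=\max_{0\le e\le m}\Lambda^e\min\{\lambda,\sigma_e(s)\}.
\]
This function is nondecreasing in $s$ and $\lambda$, and $\Lambda^m$-Lipschitz in $\lambda$. It satisfies $\lambda\le G_s(\lambda)\le\Lambda^m\lambda$, and $G_s(K\lambda)\le KG_s(\lambda)$ for $K\ge1$.

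A \emph{test flag} is either a flag of length $m$ with weight $w=1$, or a flag of length $1$ with weight $w=k$. Given \emph{multipliers} $\xi_0,\xi_1,\ldots\in[0,1]$, put
\[
 a(r)=1+\xi_0+\xi_\nu\qquad\text{for }r\in[2^{-\nu},2^{1-\nu}),\ \nu\ge1.
\]
The schedule $P$ \emph{vetoes} a trip $z$ at time $t\in(0,1)$ if there are a \emph{cutoff} $s\in[0,t]$, a \emph{level} $\lambda\ge0$, a test flag, and a vector $z'\in z+V_t$ such that
\begin{align}
 \dist(z,V_s)&\le G_s(\lambda)\,(t-s/2), \tag{C0}\\
 w\,h_b&\ge\lambda r_b/\LE &&\text{if }r_b\le s, \tag{C1}\\
 w\,h_b&\ge\LL\lambda\,a(r_b)\,r_b &&\text{if }s<r_b\le t, \tag{C2}\\
 w\,h'_b&\ge\LL\lambda\,a(r_b)\,(2r_b-t) &&\text{if }r_b>t. \tag{C3}
\end{align}
Here $h'_b=\dist(z_b,\spn(z_1,\dots,z_{b-1},z'))\le h_b$. We call these data a \emph{certificate}.

Condition (C0) says that $z$ is close to the span of earlier trips. The other conditions exhibit demands that justify the rate $G_s(\lambda)$, with early demands counting heavily and later ones lightly. The offset $s/2$ will give a strict incentive. The term $-t$ in (C3) will absorb the effect of an agent's own report on $h'_b$.

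\begin{mechanism}[\textsc{SpanVeto}]\label{mech}
If $k>\frac12$, build nothing. Otherwise, draw all arrival times and multipliers independently and uniformly from $(0,1)$, and let $P$ be the resulting schedule. Agent $j$ is \emph{served} if $P-j$ does not veto $x_j$ at time $t_j$. Build the trips of the served agents as pathways.
\end{mechanism}

\begin{theorem}\label{thm:main}
For every metric space, all $n,m\ge1$ and every $0\le k<1$, Mechanism~\ref{mech} builds at most $m$ pathways, is strategyproof in expectation, and is a $2^{O(m^2)}$-approximation for social cost. The implied constant is absolute.
\end{theorem}

The three claims are Lemma~\ref{lem:budget}, Theorem~\ref{thm:sp} and Theorem~\ref{thm:sc}.

\subsection{Structural Properties}

We compare the veto rule with a rate that does not depend on the multipliers. Let $B(s)$ be the largest $\lambda$ for which some test flag satisfies (C1) when $r_b\le s$, and $w\,h_b\ge\LL\lambda r_b$ when $r_b>s$. Put $A(s)=G_s(B(s))$. Every certificate has $\lambda\le B(s)$. The definitions also give
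\begin{equation}\label{eq:range}
 B(s)\ge\LE\max\{\sigma_m(s),k\sigma_1(s)\},\qquad A(s)\le\Lambda^m\LE\LL\,A(0).
\end{equation}
A superscript names the schedule when necessary. We write $t^-$ for a time just before $t$, with no arrival in $[t^-,t)$.

We will repeatedly \emph{shift} a flag by adding one vector $g$ to some of $z_1,z_2,\dots,z'$. Every sum of these vectors changes by $0$ or $g$, so each $h_b$ and $h_b'$ changes by at most $\|g\|$. Adding $z'$ to some members changes no $h'_b$.

\begin{lemma}\label{lem:mono}
A certificate remains valid if $t$ increases, if a multiplier decreases, or if an agent is added to $P$ or moved earlier. The function $A$ is nondecreasing, changes only at arrival times, and can only increase when an agent is added or moved earlier. If $z\ne0$ is ever vetoed, there is a first time at which it is vetoed.
\end{lemma}

\begin{proof}
Adding or advancing an agent enlarges every $V_r$. Increasing $s$ in the definition of $B(s)$, increasing $t$, or decreasing a multiplier only weakens the requirements.

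At a positive level, all members of the flag are nonzero. In the definitions of $\sigma_e$ and $B$, each $r_b$ can therefore be rounded down to an arrival time. So these maxima are attained and change only at arrival times. In a certificate, we can likewise round $s$ down to an arrival time or $0$, each $r_b\le s$ down to an arrival time, and each other $r_b$ down to the nearest arrival time or power of $2$. Thus finitely many choices of cutoff, flag and $z'$ suffice. As $t$ decreases to the infimum of the veto times, one choice recurs, and its weak inequalities pass to the limit. The infimum is positive, because (C0) implies $\|z\|\le A(0)t$ before the first arrival.
\end{proof}

\begin{lemma}\label{lem:growth}
(a) For $0\le s\le t$ with $t>0$, we have $A(t)\ge\Lambda\min\{A(s),\gap(V_t,V_s)/t\}$.

(b) If $Q$ is obtained by adding a trip $z$ at time $u$ to $P$, then $A^Q(s)\le A(s)+\varepsilon\dist(z,V_u)/u$ for all $s<u$.
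\end{lemma}

\begin{proof}
(a) Suppose $A(s)>0$, and write $A(s)=\Lambda^e\lambda$ with $\lambda=\min\{B(s),\sigma_e(s)\}$. By \eqref{eq:range}, $\Lambda^m\sigma_m(s)<A(s)$, so $e<m$. Take a flag attaining $\sigma_e(s)$, and append at time $t$ a vector of $V_t$ farthest from $V_s$. This gives $\sigma_{e+1}(t)\ge\min\{\lambda,\gap(V_t,V_s)/t\}$. Since $B(t)\ge\lambda$, the claim follows.

(b) Let $g$ be a shortest vector in $z+V_u$. In a flag of $Q$, add $g$ to each member $z_b\notin V_{r_b}$. The result is a flag of $P$, and only heights with $r_b\ge u$ change. Hence $B(s)\ge B^Q(s)-\|g\|/(\LL u)$. The two schedules have the same function $G_s$, which is $\Lambda^m$-Lipschitz.
\end{proof}

For an agent $j$ of $P$, let $\rho_j=\dist(x_j,V_{t_j^-})$.

\begin{lemma}\label{lem:threshold}
(a) If $z$ is vetoed at time $t$, then $\dist(z,V_t)\le A(t)t$.

(b) Let $s\le t$. If $\dist(z,V_s)\le A(s)t$, then (C1)--(C3) can be met with $\lambda=B(s)/10$. If $\dist(z,V_s)\le A(s)t/20$, then $z$ is vetoed at time $t$ with cutoff $s$.

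(c) If $j$ is not served, then $\rho_j\le A(t_j^-)t_j$. If $j$ is served, then $\rho_j>0$, and for all $s<t_j$,
\[
 A(s)\,t_j\le21\rho_j\qquad\text{and}\qquad A(t_j)\ge\Lambda A(s)/21.
\]
\end{lemma}

\begin{proof}
Part (a) follows from (C0) and $\lambda\le B(s)$.

For (b), take a flag attaining $B(s)$ and a shortest $z'\in z+V_s$. Then $\|z'\|\le\varepsilon\LL B(s)t$. For $r_b>t$, we get $wh'_b\ge wh_b-\|z'\|\ge(1-\varepsilon)\LL B(s)r_b$. Since $a\le3$, this gives (C3), and (C1) and (C2) are immediate. The second claim follows from $G_s(B(s)/10)(t-s/2)\ge A(s)t/20$.

For (c), note that $A^{P-j}(t_j)=A^{P-j}(t_j^-)\le A(t_j^-)$. The first claim now follows from (a). If $j$ is served, (b) gives $A^{P-j}(t_j)t_j<20\rho_j$, and Lemma~\ref{lem:growth}(b) gives $A(s)t_j\le21\rho_j$. Finally, apply Lemma~\ref{lem:growth}(a) with $\gap(V_{t_j},V_s)\ge\rho_j$.
\end{proof}

\begin{lemma}\label{lem:budget}
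In every schedule, at most $m$ agents are served.
\end{lemma}

\begin{proof}
Suppose $m+1$ agents are served. Call $\rho_j/t_j$ the score of $j$, and let $\lambda_0>0$ be the least of their scores. Start at an agent with score $\lambda_0$. While possible, move to a later one of these agents whose score is at most $21\LL$ times the current score. We stop at an agent $j$ with score $\lambda\le(21\LL)^m\lambda_0$, and all later ones have scores above $21\LL\lambda$.

The other $m$ trips, at their arrival times, form a flag in which agent $l$ has height at least $\rho_l$. Since $\LE\lambda_0>21\lambda$, this flag shows that $B(t_j^-)>21\lambda$. This contradicts Lemma~\ref{lem:threshold}(c).
\end{proof}

The next lemma says that the built pathways nearly reproduce all earlier trips.

\begin{lemma}\label{lem:cover}
Let $F_t$ consist of the trips of served agents that arrive by time $t$. For every trip $z$, both $\cost(F_t,z)$ and $\exc(F_t,z)$ are at most $\dist(z,V_t)+4A(t)t/\Lambda$.
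\end{lemma}

\begin{proof}
We show that $\gap(V_t,\spn F_t)\le3A(t)t/\Lambda$, by induction on the number of arrivals by time $t$. If $A(t)=0$, every unserved agent so far has $\rho_j=0$, and the gap is $0$.

Otherwise, let $s$ be the first time with $A(s)>A(t)/\Lambda$. Lemma~\ref{lem:growth}(a) gives $\gap(V_t,V_s)\le A(t)t/\Lambda$, which suffices if $s=0$. If $s>0$, some agent $j$ arrives at $s$. Either $j$ is served or $\rho_j\le A(s^-)s$. By induction,
\[
 \gap(V_s,\spn F_s)\le(1+3/\Lambda)A(s^-)s\le2A(t)t/\Lambda.
\]
Adding the two gaps completes the induction.

By Lemma~\ref{lem:budget} and \eqref{eq:range}, $2k\sum_{v\in F_t}|v|\le2mk\sigma_1(t)t\le A(t)t/\Lambda$. Now apply Lemma~\ref{lem:basic}(b).
\end{proof}

\section{Strategyproofness}\label{sec:sp}

Fix an agent $i$ with true trip $x\ne0$, a misreport $y$, and the other reports. In this section, $P$ is the schedule of the \emph{other} agents, and $V_t$, $A(t)$ and $\rho_j$ refer to $P$. Let $S$ be the set served when the veto rule is run on $P$ alone.

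Let $P^x_u$ and $P^y_u$ be obtained by adding $i$ at time $u$ with report $x$ or $y$. We ignore the finitely many $u$ that are arrival times of $P$. Denote the served sets by $S^x_u$ and $S^y_u$. By Lemma~\ref{lem:mono}, both lie in $S\cup\{i\}$. Let $H(u)$ and $L(u)$ be the excess of $x$ under the honest report and under the lie, respectively. We must show that
\[
 \E\int_0^1(L(u)-H(u))\,du\ge0,
\]
where the expectation is over the other arrival times and the multipliers.

Let $\tau$ be the first time at which $P$ vetoes $x$, with $\tau=1$ if there is none. Then $H(u)=0$ for $u<\tau$. For $J\subseteq S^y_u$, let $x_J$ be the sum of the trips reported by $J$, with $i$ reporting $y$. Define
\[
 \ell=\min\{\|x+x_J\|: u<\tau,\ J\subseteq S^y_u\},\qquad
 s^\circ=\max(\{0\}\cup\{t_j:j\in S,\ t_j\le\tau\}).
\]
By Lemma~\ref{lem:basic}(a), the lie loses at least $\ell$ at every $u<\tau$:
\begin{equation}\label{eq:loss}
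 \int_0^\tau(L-H)\,du\ge\tau\ell.
\end{equation}

The following definitions do not involve the multipliers. Put
\[
 R(u)=\dist(x,V_u),\qquad \eta(u)=\dist(x,V_u+\spn(y))\le R(u),
\]
\[
 T=\{u: R(u)\le A(u)u\ \text{ and }\ \eta(u)\le A(u)u/42\}.
\]
For $j\ne i$, let $T_j=T\cap(t_j,1)$, and let $\eta_j$ be the maximum of $\eta$ on $T_j$, or $0$ if $T_j$ is empty. Call $j$ \emph{critical} if
\begin{equation}\label{eq:critical}
 0<\rho_j\le21R(t_j^-)\qquad\text{and}\qquad A(t_j^-)\,t_j\le21\rho_j.
\end{equation}

\subsection{Fixed Arrival Times and Multipliers}

Suppose $\tau<1$. Among certificates for $x$ at time $\tau$ whose cutoff is an arrival time or $0$, fix one with the largest cutoff $s$. By Lemma~\ref{lem:threshold}(b), we may take its level to be $\lambda\ge B(s)/10$. With $\alpha=G_s(\lambda)$ and $D=\dist(x,V_s)$, we have
\[
 A(s)/10\le\alpha\le A(s),\qquad D\le\alpha(\tau-s/2).
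\]
If some $j\in S$ arrived in $(s,\tau]$, Lemma~\ref{lem:threshold}(c) would give $D\le A(t_j)\tau/20$. Then $t_j$ would be a larger cutoff by Lemma~\ref{lem:threshold}(b). Hence
\begin{equation}\label{eq:empty}
 \text{no agent of $S$ arrives in $(s,\tau]$,}\qquad\text{and so } s^\circ\le s.
\end{equation}
For $u>\tau$, Lemma~\ref{lem:growth}(b) gives $A^{P^x_u}(s)\le A(s)+\varepsilon\alpha\le20\alpha$. Lemma~\ref{lem:cover} then gives
\begin{equation}\label{eq:c}
 H(u)\le c:=D+80\alpha s/\Lambda\le\alpha(\tau-s/4).
\end{equation}

In a schedule $Q=P^y_u$, call an agent $l$ \emph{large} if $t_l>s$ and its reported trip is at distance at least $\alpha t_l/100$ from $V^Q_s$. By Lemma~\ref{lem:threshold}(c), every agent of $S^y_u$ arriving after $s$ is large. If $u>s$, so is every agent of $S$ arriving after $s$.

\begin{lemma}\label{lem:late}
Suppose $\tau<1$ and $\alpha>0$. Let $Q=P^y_u$ for any $u$, and write $x_i=y$.

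(a) If $t_j>\tau$ and $\dist(x+x_j,V^Q_s)\le\alpha(t_j-\tau)$, then $j\notin S^y_u$.

(b) Let $J\subseteq S^y_u$ satisfy $\|x+x_J\|\le\alpha\tau$, and suppose its last member $j$ has $t_j>\tau$. Then $j$ is the first large agent of $Q$, the rest of $J$ arrives by time $s$, and $t_j<\tau+\|x+x_J\|/\alpha$.
\end{lemma}

\begin{proof}
(a) We turn the certificate for $x$ into one for $x_j$ at time $t_j$ in $Q-j$, keeping $s$ and $\lambda$. Let $g$ be a shortest vector in $x+x_j+V_s^Q$. Condition (C0) holds because
\[
 \dist(x_j,V_s^Q)\le D+\|g\|\le\alpha(t_j-s/2)\qquad\text{and}\qquad G_s^{Q-j}(\lambda)\ge\alpha.
\]
Replace the old vector $z'\in x+V_\tau$ by $z''=z'+g$, which lies in $x_j+V^Q_\tau$. Add $z''$ to each member $z_b\notin V^{Q-j}_{r_b}$. This gives a flag of $Q-j$.

Members with $r_b<t_j$ keep their heights $h_b$, so they satisfy (C1) or (C2). For $r_b\ge t_j$, the value $h'_b$ falls by at most $\|g\|\le\LL\lambda(t_j-\tau)$. The right-hand side of (C3) falls by at least this much when $t$ rises from $\tau$ to $t_j$. So (C3) holds for $r_b>t_j$, and (C2) holds for $r_b=t_j$.

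(b) We have $\rho_j^Q\le\|x+x_J\|+D\le2\alpha\tau$, so $A^Q(t_j^-)\le42\alpha$ by Lemma~\ref{lem:threshold}(c). An earlier large agent would give $A^Q(t_j^-)\ge\Lambda\alpha/100$ by Lemma~\ref{lem:growth}(a). Thus $j$ is the first large agent, and the rest of $J$ arrives by time $s$. Hence $\dist(x+x_j,V^Q_s)\le\|x+x_J\|$, and (a) gives the last claim.
\end{proof}

The next lemma shows that a lie can pay only by saving an earlier pathway that the honest report would remove.

\begin{lemma}\label{lem:pointwise}
For all arrival times of the other agents and all multipliers,
\[
 \int_0^1(L-H)\,du\ \ge\ \frac{s^\circ\ell}{8}-4\sum_{j\text{ critical}}\rho_j\int_{T_j}\one\{j\in S^y_u\setminus S^x_u\}\,du.
\]
\end{lemma}

\begin{proof}
If $\tau=1$ or $\alpha=0$, then $H$ vanishes and \eqref{eq:loss} suffices. Otherwise, let $U=\{u>\tau:L(u)<H(u)\}$. For $u\in U$, fix a cheapest route for $x$ under the lie. Let $J_u\ne\emptyset$ be the set of agents whose pathways it uses, and let $j_u$ be the last of them. Then
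\[
 \|x+x_{J_u}\|\le L(u)<c\le\alpha\tau.
\]
Call $u$ \emph{late} if $t_{j_u}\ge u$. We bound the gain $H-L$ on three parts of $U$.

\medskip\noindent\textbf{Step 1.} We find a set $U_1\subseteq U$ containing all late times such that
\begin{equation}\label{eq:step1}
 \int_{U_1}(H-L)\,du\le\frac{c\ell}{\alpha}\le\Bigl(\tau-\frac s4\Bigr)\ell,
 \qquad \eta(u)\le2\ell\ \text{ on }U\setminus U_1.
\end{equation}

If $\ell\ge c/2$, let $U_1$ be the set of late times. On it, Lemma~\ref{lem:late}(b) gives $L(u)>\alpha(u-\tau)$. The integral is therefore at most $c^2/(2\alpha)\le c\ell/\alpha$. Also $\eta(u)\le D\le c\le2\ell$ on $U$.

If $\ell<c/2$, let $U_1=U\cap(\tau,\tau+\ell/\alpha]$. The bound on the integral is immediate. Choose $u'<\tau$ and $J\subseteq S^y_{u'}$ attaining $\ell$. By Lemma~\ref{lem:late}(b), all of $J$ arrives by time $\tau+\ell/\alpha$. So $\eta(u)\le\ell$ on $U\setminus U_1$.

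It remains to rule out a late $u>\tau+\ell/\alpha$ in this second case. Put $j=j_u$. By Lemma~\ref{lem:late}(b), $j$ is the first large agent of $P^y_u$. An agent of $J\setminus\{i\}\subseteq S$ arriving after $s$ would be large and earlier than $j$. So $x_J\in V_s+\spn(y)$.

The report of $j$ is within $D+c\le2c$ of $V_s$. Since $j$ is served, Lemma~\ref{lem:threshold}(c) gives $\alpha t_j\le42c$. By \eqref{eq:c}, it follows that $D\ge0.99c>\ell$. Hence $x_J\notin V_s$, and so
\[
 \dist(x+y,V_s)\le\ell.
\]
If $j=i$, this contradicts Lemma~\ref{lem:late}(a). If $j\ne i$, then $\dist(y,V_s)\ge D-\ell\ge0.49c\ge\alpha u/100$. So $i$ is large and earlier than $j$, again a contradiction. This proves \eqref{eq:step1}.

\medskip\noindent\textbf{Step 2.} Let $u\in U\setminus(U_1\cup T)$. Since $R(u)\le D\le A(u)u$, we have $A(u)u<42\eta(u)$. Using $\eta(u)\le\alpha\tau$ gives $A(u)<42\alpha$. By Lemma~\ref{lem:threshold}(c), no agent of $S$ arrives in $(s,u]$. As $u$ is not late, $x_{J_u}\in V_s$. Thus $L(u)\ge D$ and $H(u)-L(u)\le80\alpha s/\Lambda$.

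Using $\eta(u)\le2\ell$ instead gives $u<84\ell/\alpha$. The total gain over these $u$ is at most $6720\,s\ell/\Lambda\le s\ell/8$.

\medskip\noindent\textbf{Step 3.} Let $u\in(U\cap T)\setminus U_1$. Let $X_u$ be the set of agents in $S^y_u\setminus S^x_u$ that arrive by time $t_{j_u}<u$. Start with the pathways of $S^y_u$ that arrive by time $t_{j_u}$, and delete those of $X_u$, latest first. When $x_j$ is deleted, the earlier pathways provide a route for it of cost at most $2\rho_j$, by Lemmas~\ref{lem:cover} and~\ref{lem:threshold}(c) applied to $P^y_u$. The deletion thus raises the cost of $x$ by at most $2\rho_j$. All remaining pathways are built under the honest report. Since $1-k\ge\frac12$,
\[
 H(u)-L(u)\le4\sum_{j\in X_u}\rho_j.
\]

We check that each $j\in X_u$ is critical. Since $j\in S$, only $\rho_j\le21R(t_j^-)$ needs proof. Write $R=R(t_j^-)$ and $A'=A^{P^x_u}(t_j^-)$. Lemma~\ref{lem:growth}(b) gives $A't_j\le A(t_j^-)t_j+\varepsilon R$.

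If $t_j\le\tau$, then $x$ is not vetoed before $t_j$, so $A(t_j^-)t_j\le20R$ by Lemma~\ref{lem:threshold}(b). As $j\notin S^x_u$, we get $\rho_j\le A't_j\le21R$.

If $t_j>\tau$, then $j$ is large, so $j=j_u$ by Lemma~\ref{lem:late}(b). Applying Lemma~\ref{lem:cover} to $P^x_u$ gives
\[
 \rho_j\le R+\|x+x_{J_u}\|\le R+H(u)\le2R+\frac{4A't_j}{\Lambda}\le2R+\frac{4(21\rho_j+R)}{\Lambda}.
\]
Hence $\rho_j\le3R$.

Subtracting the three gains from \eqref{eq:loss} and using $s^\circ\le s$ proves the lemma.
\end{proof}

\subsection{Averaging over Multipliers and Arrival Times}

\begin{lemma}\label{lem:influence}
Fix the arrival times of the other agents. For every critical $j$,
\[
 \rho_j\int_{T_j}\Pr[j\in S^y_u\setminus S^x_u]\,du\le280\,m^2\varepsilon\,t_j\eta_j,
\]
where the probability is over the multipliers.
\end{lemma}

\begin{proof}
Assume $T_j\neq\emptyset$, and put $\mu=\varepsilon t_j/\rho_j$. In this proof we allow arbitrary real multipliers in (C2) and (C3), and write $\xi=(\xi_1,\xi_2,\dots)$.

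Fix $u\in T_j$. Let $f_z(\xi)$ be the probability, over a uniform $\xi_0\in(0,1)$, that $j$ is served when $i$ reports $z$ at time $u$. This function is nondecreasing. It is $1$-Lipschitz in the supremum norm, because raising all coordinates of $\xi$ equally has the same effect as raising $\xi_0$. The function $f_0$ does not depend on $u$, and $f_z\le f_0$.

\emph{Changing the report.} For $e\ge0$, define a vector $\Delta(e)$ by $\Delta_\nu(e)=\mu e2^\nu$ if $2^{1-\nu}>u$, and $\Delta_\nu(e)=0$ otherwise. Then $\|\Delta(e)\|_\infty\le2\mu e/u$ and $\|\Delta(e)\|_1\le4\mu e/u$. We claim the following for any trips $z,\tilde z$ with $\dist(z,V_u+\spn(\tilde z))\le e$:
\begin{equation}\label{eq:shift}
 \text{if $j$ is vetoed under $(z,\xi_0,\xi)$, then $j$ is vetoed under $(\tilde z,\xi_0,\xi-\Delta(e))$.}
\end{equation}
Take a certificate, with level $\lambda$ and vector $z'$. Condition (C0) gives $\rho_j\le\Lambda^m\lambda t_j$, that is, $\LL\lambda\mu\ge1$. Since $V_u=V_u^{P-j}+\spn(z')$, there are $g$ and $\beta\in\{0,1\}$ with $\|g\|\le e$ and
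\[
 z+g+\beta z'\in V_u^{P-j}+\spn(\tilde z).
\]
Add $g+\beta z'$ to each member $z_b\notin V^{P-j}_{r_b}$. This gives a flag for the report $\tilde z$. Only members with $r_b\ge u>t_j$ are affected, and their values $h'_b$ fall by at most $e$. For these members, the change of multipliers lowers $a(r_b)$ by at least $\mu e/r_b$. It therefore lowers the right-hand side of (C3) by at least $e$. This proves \eqref{eq:shift}.

Let $y'=0$ if $\eta(u)=R(u)$, and $y'=y$ otherwise. In both cases, $\dist(x,V_u+\spn(y'))=\eta(u)$ and $\dist(y',V_u)\le2R(u)$. Moreover, if $j$ is served under $y$, it is served under $y'$. Let $p(u)$ be the probability in the statement, and put $\Delta=\Delta(\eta(u))$. Applying \eqref{eq:shift} to the pairs $(x,y')$ and $(y',0)$ gives
\begin{equation}\label{eq:crude}
 p(u)\le\E[f_{y'}(\xi)-f_{y'}(\xi-\Delta)]\le\frac{2\mu\eta_j}{u},
 \qquad \sup|f_{y'}-f_0|\le\frac{4\mu R(u)}{u}.
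\end{equation}

\emph{Summing influences.} The first bound alone would lose a logarithm on integration, so we refine it. Let $I_\nu=\E[f_0\mid\xi_\nu=1]-\E[f_0\mid\xi_\nu=0]\ge0$. If $\sup|f-f_0|\le\delta$ and $\Delta\ge0$ has finite support, then
\begin{equation}\label{eq:russo}
 \Bigl|\E[f(\xi)-f(\xi-\Delta)]-\sum_\nu\Delta_\nu I_\nu\Bigr|\le2(\delta+\|\Delta\|_\infty)\|\Delta\|_1.
\end{equation}
To see this, shift one coordinate at a time and use the identity
\[
 \int_0^1\bigl(\phi(v)-\phi(v-\Delta_\nu)\bigr)dv=\int_0^{\Delta_\nu}\bigl(\phi(1-v)-\phi(-v)\bigr)dv.
\]
After averaging over the other coordinates, the last integrand is within $2(\delta+\|\Delta\|_\infty)$ of $I_\nu$.

Apply \eqref{eq:russo} to $f=f_0$, with finitely many coordinates shifted by a common amount tending to $0$. The Lipschitz bound gives $\sum_\nu I_\nu\le1$. Applying it to $f=f_{y'}$ gives
\begin{equation}\label{eq:fine}
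 p(u)\le\mu\eta_j\sum_{\nu:\,2^{1-\nu}>u}2^\nu I_\nu+\frac{48\mu^2\eta_jR(u)}{u^2}.
\end{equation}
The first term integrates to at most $2\mu\eta_j$ over $(0,1)$.

Let $u_0=\inf T_j>0$ and $\Gamma=21\Lambda^{2m}\LE$. Since $R$ is nonincreasing, the definition of $T$ gives $R(u)\le u_0\sup A$ for $u>u_0$. By \eqref{eq:range} and \eqref{eq:critical}, $\mu R(u)\le\Gamma u_0$. Use \eqref{eq:crude} for $u\le\Gamma u_0$ and \eqref{eq:fine} for larger $u$. We obtain
\[
 \int_{T_j}p(u)\,du\le\mu\eta_j\,(2\ln\Gamma+2+48).
\]
Since $\ln\Gamma\le115m^2$ and $\rho_j\mu=\varepsilon t_j$, the lemma follows.
\end{proof}

We charge this remaining gain to outcomes in which $j$ arrives earlier.

\begin{lemma}\label{lem:switch}
We have $\E\bigl[\sum_{j\text{ critical}}t_j\eta_j\bigr]\le10^6\,m\,\E[s^\circ\ell]$.
\end{lemma}

\begin{proof}
We first show that, for all multipliers,
\begin{equation}\label{eq:robust}
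 \ell\ge\eta(u)\qquad\text{for every }u\in T.
\end{equation}
Choose $u'<\tau$ and $J\subseteq S^y_{u'}$ attaining $\ell$. If all of $J\setminus\{i\}$ arrives by time $u$, the claim is immediate. Otherwise, its last member $l\in S$ has $t_l>u$. Lemma~\ref{lem:threshold}(c) gives $R(t_l)\le A(u)u\le A(t_l)t_l/20$. So $x$ is vetoed at $t_l$, and $u'<\tau\le t_l$. In $P^y_{u'}$, the trip $x_l$ is therefore within $\ell+\eta(u)$ of the span of the earlier reports. Since $l$ is served there, $\ell+\eta(u)\ge A(u)u/21\ge2\eta(u)$. This proves \eqref{eq:robust}.

Now let $j$ be critical, and let $P'$ be obtained from $P$ by moving $j$ to time $t'=t_j/1000$. We claim that, for all multipliers, the quantities defined from $P'$ satisfy
\begin{equation}\label{eq:switched}
 j\in S',\qquad t'\le\tau',\qquad \ell'\ge\eta_j.
\end{equation}
For $u>t_j$, the move preserves $V_u$ and cannot decrease $A(u)$. So $T_j\subseteq T'$, and \eqref{eq:robust} gives the third claim.

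Put $\rho'=\dist(x_j,V_{t'})\ge\rho_j$. By \eqref{eq:critical}, $A^{P-j}(t')t'\le A(t')t'\le21\rho_j/1000<\rho'$. Lemma~\ref{lem:threshold}(a) gives the first claim.

For the second claim, let $t<t'$. Since $R(t)\ge\rho_j/21$, Lemma~\ref{lem:threshold}(a) reduces it to showing that $A^{P'}(t)t'<\rho_j/21$. Lemma~\ref{lem:growth}(a), applied to the times $t'$ and $t_j^-$, leaves two cases.

\textbf{Case 1: $A(t')\le A(t_j^-)/\Lambda$.} A flag of $P'$ becomes a flag of $P$ when each time in $[t',t_j)$ is raised to $t_j$. Hence $B^{P'}(t)\le1000B(t)$. The function $G_t$ is unchanged, so $A^{P'}(t)t'\le A(t')t_j\le21\rho_j/\Lambda$.

\textbf{Case 2: $\gap(V_{t_j^-},V_{t'})\le A(t_j^-)t_j/\Lambda$.} Then $\rho'\le2\rho_j$. Lemma~\ref{lem:growth}(b), applied to $P-j$, gives $A^{P'}(t)t'\le A(t')t'+\varepsilon\rho'\le(0.021+2\varepsilon)\rho_j$.

Both bounds are below $\rho_j/21$, which proves \eqref{eq:switched}. The change of variable $t_j\mapsto t_j/1000$ now yields
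\[
 \E\bigl[\one\{j\text{ critical}\}\,t_j\eta_j\bigr]\le10^6\,\E\bigl[\one\{j\in S,\ t_j\le\tau\}\,t_j\ell\bigr].
\]
Sum over $j$ and use $|S|\le m$.
\end{proof}

\begin{theorem}\label{thm:sp}
Mechanism~\ref{mech} is strategyproof in expectation.
\end{theorem}

\begin{proof}
An agent with $x=0$ always has cost zero. Otherwise, Lemmas~\ref{lem:pointwise}, \ref{lem:influence} and~\ref{lem:switch} give
\[
 \E\int_0^1(L-H)\,du\ge\Bigl(\frac18-1120\cdot10^6\,m^3\,2^{-40m}\Bigr)\E[s^\circ\ell].
\]
The last expectation is finite because $\ell\le|x|$. Its coefficient is positive for every $m\ge1$.
\end{proof}

\section{Social Cost}\label{sec:sc}

Now let $P$ be the schedule of all agents, reporting truthfully. Fix a set $O$ of at most $m$ pathways, and put $c_l=\cost(O,x_l)\ge k|x_l|$. Let $o_l\in\spn O$ be the sum of the pathways on a cheapest route for $x_l$, so that $\|x_l+o_l\|\le c_l$. Define
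\[
 C(t)=\sum_{l:\,t_l\le t}c_l,\qquad Z=\max_{t>0}\frac{C(t)}{t}.
\]
If a set $I$ of agents arrives by time $t$ and $\sum_Io_l=0$, then
\begin{equation}\label{eq:dependent}
 \Bigl\|\sum_{l\in I}x_l\Bigr\|=\Bigl\|\sum_{l\in I}(x_l+o_l)\Bigr\|\le C(t)\le Zt.
\end{equation}

\begin{lemma}\label{lem:unserved}
Every unserved agent $j$ has $\rho_j\le\Lambda^m\LE Zt_j$.
\end{lemma}

\begin{proof}
Every flag of length $m+1$ has a member with $h_b\le Zr_b$. Indeed, write each $z_b$ as a sum of trips arriving by time $r_b$. The corresponding $m+1$ sums of vectors $o_l$ are linearly dependent. Apply \eqref{eq:dependent} to a dependency, and take $b$ to be its last index.

A certificate for $j$ with level $\lambda$ gives $\rho_j\le\Lambda^m\lambda t_j$. If its flag has weight $k$, then $\lambda r_1/\LE\le k\|z_1\|\le C(r_1)$, so $\lambda\le\LE Z$. Otherwise, insert $(z',t_j)$ after the members with $r_b\le t_j$. This is a flag of $P$ of length $m+1$. The new member has height at least $\rho_j$, and (C1)--(C3) give every other member height at least $\lambda r_b/\LE$. So $\rho_j\le Zt_j$ or $\lambda\le\LE Z$.
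\end{proof}

The expectation of $Z$ is infinite unless $SC(O)=0$, so we cannot simply average this bound. We use it only for the few agents that determine the relevant span.

\begin{theorem}\label{thm:sc}
Let $K=\Lambda^m\LE+1$. The social-cost approximation ratio of Mechanism~\ref{mech} is at most
\[
 1+(m+1)\bigl(2+K+m2^mK\bigr)=2^{O(m^2)}.
\]
\end{theorem}

\begin{proof}
Call agent $p$ a \emph{pivot} if $o_p\notin\spn\{o_l:t_l<t_p\}$. There are at most $m$ pivots. Let $d_p$ be the distance from $x_p$ to the span of the earlier pivots' trips. By \eqref{eq:dependent}, every vector of $V_{t_p^-}$ is within $Zt_p$ of that span. Lemma~\ref{lem:unserved} therefore gives $d_p\le KZt_p$ for every unserved pivot.

Let $\tau_l$ be the first time $t\ge0$ with $o_l\in\spn\{o_q:t_q\le t\}$. Then $o_l=\sum_{p\in J}o_p$ for a set $J$ of pivots arriving by time $\tau_l$, and $\|x_l+\sum_Jx_p\|\le c_l+\sum_Jc_p$. Eliminate the unserved pivots from this sum, latest first, replacing each $x_p$ by a nearest sum of earlier pivots' trips. Each pivot is eliminated at most once, which adds at most $d_p$ to the norm. By Lemma~\ref{lem:basic}(b), or more precisely the bound $\delta+k\sum|v|$ in its proof, the output $F$ satisfies
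\[
 \cost(F,x_l)\le c_l+\sum_{p\text{ pivot}:\ t_p\le\tau_l}\bigl(2c_p+d_p\one\{d_p\le KZt_p\}\bigr).
\]
With $N_p=|\{l:\tau_l\ge t_p\}|$, this gives
\begin{equation}\label{eq:sc}
 SC(F)\le SC(O)+\sum_{p\text{ pivot}}N_p\bigl(2c_p+d_p\one\{d_p\le KZt_p\}\bigr).
\end{equation}

For an agent $q$, let $Y_q$ be the value of $\sum_l\tau_l$ when $t_q$ is reset to $1$. It does not depend on $t_q$, and resetting $t_q$ can only increase each $\tau_l$. With $t_q=1$, an agent $l\ne q$ is a pivot exactly when $t_l$ is below the value that $\tau_l$ takes for $t_l=1$. Thus the expectation of $\tau_l$ is at most the probability that $l$ is a pivot. Summing over $l\neq q$ and using $\tau_q\le1$, we obtain
\begin{equation}\label{eq:Y}
 \E[N_q]\le\E[Y_q]\le m+1.
\end{equation}
Also, $N_pt_p\le\sum_l\tau_l\le Y_q$ for all $p$ and $q$.

For $\lambda>0$, let $\theta(\lambda)$ be the largest $t\ge0$ with $C(t)\ge\lambda t$; it may exceed $1$. Then $C(\theta(\lambda))=\lambda\theta(\lambda)$, and $\theta(\lambda)>0$ exactly when $Z\ge\lambda$. Hence
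\[
 \lambda\,\one\{Z\ge\lambda\}=\sum_qc_q\,g_q(\lambda),\qquad
 g_q(\lambda)=\frac{\one\{t_q\le\theta(\lambda)\}}{\theta(\lambda)},
\]
with $0/0=0$. Whenever $t_q\le\theta(\lambda)$, the value $\theta(\lambda)$ is the same as it would be for $t_q=0$. So, with $\lambda$ and the other arrival times fixed, $\int_0^1g_q(\lambda)\,dt_q\le1$.

For a pivot with $d_p>0$, put $\lambda_p=d_p/(Kt_p)$. Since $t_pg_p(\lambda_p)\le1$,
\[
 N_pd_p\one\{Z\ge\lambda_p\}=KN_pt_p\sum_qc_qg_q(\lambda_p)\le KN_pc_p+K\sum_{q\ne p}c_qY_q\,g_q(\lambda_p).
\]
Fix $q$ and all other arrival times. Whatever $t_q$ is, each pivot $p\ne q$ is also a pivot for $t_q=1$. The value $\lambda_p$ is determined by $p$ and the set of earlier pivots. So at most $m2^m$ pairs $(p,\lambda_p)$ with $p\neq q$ occur as $t_q$ varies, and
\[
 \int_0^1\sum_{p\ne q\text{ pivot},\ d_p>0}g_q(\lambda_p)\,dt_q\le m2^m.
\]
Taking expectations in \eqref{eq:sc} and applying \eqref{eq:Y} proves the theorem.
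\end{proof}

\section{Consequences for Models with a Common Destination}\label{sec:special}

Let $k=0$, and suppose every agent travels to the nearest of finitely many existing facilities. Contract these facilities to one point $f$, and give an agent at $p$ the trip $\{p,f\}$. Mechanism~\ref{mech} then builds only pathways from reported locations to $f$. This gives a mechanism that is strategyproof in expectation with ratio $2^{O(m^2)}$ for $m$ pathways in the real-line model of \cite{CW23}. The same holds in the obstacle model of \cite{CLW26} at $k=0$, where we end each pathway at the facility on the other side of the obstacle.

The common destination may also be a random report, as in \cite{LSWZ10,AMS26}.

\begin{corollary}
In every metric space and for every $m\ge2$, there is a mechanism for locating at most $m$ facilities that is strategyproof in expectation and is a $2^{O(m^2)}$-approximation for the sum of distances to the nearest facility.
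\end{corollary}

\begin{proof}
Open a facility at the report $f$ of a uniformly random agent. Run Mechanism~\ref{mech} on the other agents' trips to $f$, with $k=0$ and budget $m-1$. Open a facility at each served agent's report. The first agent has cost zero when truthful. Every other agent's travel cost equals its distance to the nearest open facility, so Theorem~\ref{thm:sp} applies.

Fix any $m$ facilities, with individual costs $c_l$. If agent $i$ is chosen first, replace its nearest facility by $f$, and join the other $m-1$ facilities to $f$ by pathways. The resulting social cost is at most $\sum_lc_l+nc_i$, whose average over $i$ is $2\sum_lc_l$. Now apply Theorem~\ref{thm:sc}.
\end{proof}

\section{Conclusion}

For every fixed budget of pathways, strategyproofness in expectation costs only a constant factor in total travel cost. This holds in every metric space and for every discount $k\in[0,1)$, with private origins and destinations and free chaining of pathways.

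We have not optimized the bound $2^{O(m^2)}$, and we do not know whether the ratio must grow with $m$. Our veto rule searches over exponentially many flags, so a polynomial-time mechanism for fixed $m$ would be of interest. Two extensions also remain open: the maximum-cost objective, and positive traversal costs measured in a second metric, such as the straight-line distance across an obstacle.

\end{document}
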